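\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{appendix}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{\sc Theorem}
\newtheorem{cor}{\sc Corollary}
\newtheorem{lem}{\sc Lemma}

\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\CV}{CV}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\one}{\boldsymbol{1}}

\begin{document}

\centerline{\large\bf CROSS-VALIDATION FOR FUNCTIONAL DERIVATIVES}
\medskip
\centerline{\large\bf WITH GAUSSIAN CURVES, AND ITS LIMITS}

\bigskip
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
When a scalar is regressed on a random function, estimators of the regression operator can be compared on held-out responses. Its functional derivative, however, is never observed. For Gaussian curves with unknown mean and covariance, we turn $n$ held-out pairs into pseudo-observations of the derivative, to which least squares validation applies. Suppose that the errors are sub-Gaussian and that the operator and its first $s\geq2$ derivatives are bounded in Hilbert--Schmidt norm. Our rule then selects among $M$ arbitrary bounded candidates with an excess $L^2$ error of order $(\log M/n)^{(s-1)/(2s)}+\{\log M/(n\lambda)\}^{1/2}$, where $\lambda$ measures the variability of the curves in the directions used by the candidates. No dimension or small ball probability enters. Under polynomial decay of the eigenvalues, the minimax rate for estimating the derivative is only logarithmic, and our bound is optimal whenever it lies below that rate. In the same setting, every rule that measures the distance to a pilot estimator at the sample curves has a logarithmic worst-case excess. If the law of the curves is only known to have a density between $1/2$ and $3/2$ with respect to the Gaussian one, choosing between two candidates is as hard as estimating the derivative. For Gaussian curves and errors, we deduce an asymptotically optimal choice of bandwidth and dimension, over grids of moderate size, for the functional local linear derivative estimator.
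\end{abstract}

\noindent{\bf keywords}: Aggregation, bandwidth selection, functional data, functional derivative, local linear regression, oracle inequality

\section{Introduction}

Consider the regression $Y=m(X)+\varepsilon$ of a scalar on a random function. The functional derivative $m'_x$ shows which changes of the curve $x$ move the response, and so makes a nonparametric fit interpretable \cite{HMY09,MY10}. Ferraty and Nagy \cite{FN19} estimate it by the slope of a local linear fit on $J$ basis functions. They single out the choice of the bandwidth as a major obstacle. A fitted value can be checked against a response, but a fitted derivative has no observed counterpart, and in their simulations the bandwidth tuned for $m$ is a poor one for $m'$. Their remedy, offered as a heuristic, is to minimize the distance to a bootstrap pilot estimator. Behind this lies a question that concerns every estimator of $m'$. Given several of them, can the data tell which one is best?

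For $m$ itself the answer is classical. Cross-validation is asymptotically optimal for kernel smoothers, with vector \cite{HM85} or functional \cite{RV07} covariates, and the best of $M$ arbitrary predictors can be matched up to $(\log M/n)^{1/2}$ in $L^2$ norm \cite{Tsy03}. For derivatives, there are criteria for a scalar covariate \cite{Ric86,MSS87,CHS11}, an oracle inequality for the window of a derivative filter \cite{ME26}, and a pilot-based rule for vector covariates \cite{HLPY15}. These methods compare responses at nearby design points. In infinite dimension a sample contains no nearby points, and nonparametric rates are typically logarithmic \cite{Mas12,Liu26}. General aggregation schemes exist for convex models with a known observation scheme \cite{JN22}. We know of no result that determines the price of choosing among estimators of a functional derivative.

This paper determines that price, for operators with $s\geq 2$ bounded Hilbert--Schmidt derivatives and for bounded candidates built from separate data. If the curves are Gaussian, with unknown mean and covariance, an explicit criterion matches the best candidate up to
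\begin{equation}\label{eq:rate}
r_n\coloneqq\left(\frac{\log M}{n}\right)^{\frac{s-1}{2s}}+\left(\frac{\log M}{n\lambda}\right)^{1/2}
\end{equation}
({\sc Theorem}~\ref{thm:oracle}). Here $\lambda$ is essentially the $J$th eigenvalue of the covariance when the candidates use $J$ principal components. Now let the eigenvalues be of order $j^{-\alpha}$. Even one coordinate of $m'$ then has the minimax rate $(\log n)^{-(s-1)(\alpha+1)/2}$, so estimators can be ranked far more accurately than the derivative can be estimated. The bound \eqref{eq:rate} is optimal whenever it is below this logarithmic rate ({\sc Theorem}~\ref{thm:optimal}). In the worst case over the candidates, no comparison with a pilot at the sample curves improves on the logarithmic rate ({\sc Theorem}~\ref{thm:pilot}). Nor does any rule at all if the Gaussian law may be multiplied by an unknown density with values in $[1/2,3/2]$ ({\sc Theorem}~\ref{thm:design}). Thus a derivative, unlike a prediction, cannot be validated at a polynomial rate without a model for the curves.

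The criterion draws on several known ideas. Integration by parts underlies average derivative estimation \cite{HS89,BMS22} and the smoothed gradients of \cite{YXKH23}, and random perturbation of the input makes it applicable to black boxes \cite{RBU08}. Resampling Gaussian data given their sufficient statistics is the principle of rotation tests \cite{Lan05} and conditional knockoffs \cite{HJ20}. We combine these ideas to move each validation curve in a way that preserves its unknown law exactly. The dependence that this creates is controlled by a Brascamp--Lieb inequality on the rotation group \cite{BCLM11,CLL04}. The main argument is given in the text. Remaining proofs are in Appendix~\ref{app:A} and technical results in Appendix~\ref{app:B}. The paper is theoretical and contains no numerical study.

\section{Cross-validation of the functional derivative}\label{sec:method}

Let $X$ have law $P$ on a separable Hilbert space $H$, and let $Y=m(X)+\varepsilon$. Write $\|D^km(x)\|_{HS}^2=\sum D^km(x)[e_{j_1},\dots,e_{j_k}]^2$, the sum running over an orthonormal basis, and identify $m'_x$ with an element of $H$.
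\begin{itemize}
\item[(H1)] For an integer $s\geq2$, $m$ belongs to the class $\cF_s$ of $s$ times continuously Fr\'echet differentiable operators with $\|D^km(x)\|_{HS}\leq1$ for all $x\in H$ and $0\leq k\leq s$.
\end{itemize}
For $s=2$ this is a global, quantitative form of the Hilbert--Schmidt requirement of \cite{FN19}. A \emph{candidate} is a measurable map $g\colon H\to H$. Its error is
\[
L(g)\coloneqq\|g-m'\|_P,\qquad\text{where }\|u\|_P^2\coloneqq\int\|u(x)\|^2\,P(dx).
\]
We are given a family $\cG$ of $M\geq2$ candidates and an iid validation sample $(X_i,Y_i)_{i\leq n}$, $n\geq3$. The candidates are regarded as fixed, as they are after conditioning on a training sample. The \emph{regret} of a choice $\widehat g\in\cG$ is $\cR\coloneqq L(\widehat g)-\min_{\cG}L$.

Let $\widehat\mu$ be the sample mean, $N=n-1$, and $\cE=\{z\in\R^n:\sum_iz_i=0\}$. Define $T\colon\cE\to H$ and a map $\psi$ by
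\[
Tz\coloneqq N^{-1/2}\sum_iz_iX_i,\qquad \psi(z)\coloneqq\widehat\mu+\frac{N}{\sqrt n}\,\frac{Tz}{\|z\|}.
\]
Then $\widehat\Sigma=TT^*$ is the sample covariance operator and $\Gamma=T^*T$ is the centered Gram matrix divided by $N$. If $u_i\in\cE$ is the normalized projection of the $i$th coordinate vector, then $X_i=\psi(u_i)$.

Fix $h\in(0,1]$ and put $r=s-1$. For $k=1,\dots,r$ set
\[
A_k\coloneqq I-\frac kr\,h^2(\Gamma+h^2)^{-1},\qquad B_k\coloneqq(I-A_k^2)^{1/2},\qquad S_k\coloneqq T(\Gamma+n^{-1})^{-1}B_k^{-1}.
\]
Independently for each $i$, draw $R_i$ from the $\chi$ distribution with $N$ degrees of freedom and an independent standard normal vector $W_i$ in $\cE$. The \emph{displaced curves} and their \emph{pseudo-derivatives} are
\[
X_{ik}\coloneqq\psi(R_iA_ku_i+B_kW_i),\qquad G_{ik}\coloneqq Y_i\,S_k(R_iB_ku_i-A_kW_i).
\]
We select a minimizer $\widehat g$ over $\cG$ of
\begin{equation}\label{eq:cv}
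\CV(g)\coloneqq\frac1n\sum_{i=1}^n\sum_{k=1}^rc_k\,\|G_{ik}-g(X_{ik})\|^2,\qquad c_k\coloneqq(-1)^{k-1}\binom rk .
\end{equation}
Note that $\sum_kc_k=1$. For $s=2$, \eqref{eq:cv} is ordinary least squares validation on the pairs $(X_{i1},G_{i1})$. Computing it takes one eigendecomposition of the Gram matrix and $rn$ evaluations of each candidate.

The displacement perturbs the principal components of variance above $h^2$ by an amount of order $h$, and refreshes the others. We shall see that $X_{ik}$ has exactly the law $P$, which is why the candidates need no regularity. The vector $G_{ik}$ can be read as a local linear slope computed from a single observation. No second curve is needed nearby, because the covariance of the displacement is known and replaces the local design matrix.

\section{Theoretical study}

We work under three more assumptions.
\begin{itemize}
\item[(H2)] $\E(\varepsilon|X)=0$ and $\E\{\exp(\varepsilon^2/4)|X\}\leq2$.
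\item[(H3)] $X$ is Gaussian, with unknown mean $\mu$ and unknown covariance $\Sigma$, and $\tr\Sigma\leq1$.
\item[(H4)] The candidates take values in the ball of radius $2$ of a closed subspace $\cS\neq\{0\}$ of $H$.
\end{itemize}
The numerical bounds only fix units. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\Sigma$, and put
\[
\lambda\coloneqq\inf_{v\in\cS\setminus\{0\}}\frac{\|v\|^2}{\langle v,(\Sigma+n^{-1})^{-1}v\rangle}.
\]
If $\cS$ is spanned by the first $J$ eigenfunctions, then $\lambda=\lambda_J+1/n$. The criterion does not use $\lambda$. In this section $c,C>0$ are constants that depend only on $s$.

\begin{thm}\label{thm:oracle} Assume (H1)--(H4).
\begin{enumerate}[label=(\roman*)]
\item Let $t>0$ and $\delta=h^{s-1}+(h^{-1}+\lambda^{-1/2})\{(\log M+t)/n\}^{1/2}$. With probability at least $1-6e^{-t}-Ce^{-cn}$, all $g,\bar g\in\cG$ satisfy
\begin{equation}\label{eq:pair}
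\left|\CV(g)-\CV(\bar g)-\{L(g)^2-L(\bar g)^2\}\right|\leq C\delta\,(\|g-\bar g\|_P+\delta).
\end{equation}
\item If $M\leq e^n$ and $h=(\log M/n)^{1/(2s)}$, then $\E L(\widehat g)\leq\min_{\cG}L+Cr_n$.
\end{enumerate}
\end{thm}

The leading constant in $(ii)$ is one. No decay or spacing of the eigenvalues is assumed, and $H$ may have any dimension. When $\lambda\geq h^2$, the first term of $r_n$ dominates. If moreover $M$ is polynomial in $n$, the regret is of smaller order than Stone's rate $n^{-(s-1)/(2s+p)}$ for a gradient in $p$ variables \cite{Sto82}, for every $p\geq1$.

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:oracle}]
Let $X_1^0,\dots,X_n^0$ be iid with law $P$. Let $O$ be an independent uniform rotation of $\cE$, extended to $\R^n$ by $O\one=\one$. By (H3), the curves $X_i=\sum_jO_{ji}X_j^0$ are iid with law $P$, so we take them as the validation curves. The two samples have the same $\widehat\mu$ and $\widehat\Sigma$. In obvious notation, $T=T^0O$ and $A_k=O^{\mathsf T}A_k^0O$. Hence $X_i$, $X_{ik}$ and $G_{ik}$ are given by the formulas of Section~\ref{sec:method}, with the operators built from $X^0$, and with $Ou_i$ and $OW_i$ in place of $u_i$ and $W_i$. The $OW_i$ are iid standard normal and independent of $O$.

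From now on $T,\Gamma,\psi,A_k,B_k,S_k$ are built from $X^0$, and $\E^0$ is the expectation given $X^0$. Under this conditioning we have three facts.
\begin{enumerate}[label=(\alph*)]
\item The $i$th term of \eqref{eq:cv} is a fixed function of $(Ou_i,U_i)$, where the $U_i$ are iid and independent of $O$. Here $U_i$ collects $R_i$, $OW_i$ and a uniform variable that generates $\varepsilon_i$ given $X_i$.
\item $Z=R_1Ou_1$ is standard normal in $\cE$. For each $k$, the vectors $Z_k=A_kZ+B_kOW_1$ and $V_k=B_kZ-A_kOW_1$ are independent and standard normal, and $Z=A_kZ_k+B_kV_k$. Thus $X_1=\psi(Z)$ and $X_{1k}=\psi(Z_k)$ have the same conditional law $P^0$, and $G_{1k}=Y_1S_kV_k$.
\item For bounded $f$, $\int f\,dP^0=\E^0\{n^{-1}\sum_if(X_i)\}$.
\end{enumerate}
Let $\Omega$ be the event of {\sc Lemma}~\ref{lem:cov}. It depends only on $\widehat\Sigma$ and has probability at least $1-Ce^{-cn}$. Put $\kappa=h^{-1}+\lambda^{-1/2}$. For two candidates write $u=g-\bar g$ and $\Delta=\CV(g)-\CV(\bar g)$. The next two lemmas, proved in Appendix~\ref{app:A}, bound the conditional bias and fluctuation of $\Delta$.

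\begin{lem}\label{lem:bias} On $\Omega$,
\[
\Big|\sum_kc_k\E^0\langle u(X_{1k}),G_{1k}\rangle-\int\langle u,m'\rangle\,dP^0\Big|\leq C\|u\|_{P^0}\,(h^{s-1}+\kappa n^{-1/2}).
\]
\end{lem}

\begin{lem}\label{lem:dev} On $\Omega$, for $\ell>0$, with conditional probability at least $1-2e^{-\ell}$,
\[
|\Delta-\E^0\Delta|\leq C\kappa\,\{\|u\|_{P^0}(\ell/n)^{1/2}+\ell/n\}.
\]
\end{lem}

Let $f=\|g-m'\|^2-\|\bar g-m'\|^2$, so that $|f|\leq6\|u\|$ pointwise. By (b), $|\E^0\Delta-\int f\,dP^0|$ is at most twice the bound of {\sc Lemma}~\ref{lem:bias}. By (c) and Jensen's inequality, the exponential moments of $\int f\,dP^0$ are dominated by those of an iid mean. The same holds with $\|u\|^2$ in place of $f$. Bernstein's inequality therefore gives, with probability at least $1-4e^{-\ell}$,
\[
\Big|\int f\,d(P^0-P)\Big|\leq C\{\|u\|_P(\ell/n)^{1/2}+\ell/n\},\qquad\|u\|_{P^0}^2\leq2\|u\|_P^2+C\ell/n .
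\]
Since $\int f\,dP=L(g)^2-L(\bar g)^2$ and $\kappa\geq1$, a union bound over the pairs with $\ell=2\log M+t$ proves $(i)$.

Apply \eqref{eq:pair} to $\widehat g$ and a best candidate $g^*$. This yields
\[
L(\widehat g)^2-L(g^*)^2\leq C\delta\,\{L(\widehat g)+L(g^*)+\delta\},
\]
and hence $\cR\leq C\delta$. For the stated $h$ we have $\delta\leq Cr_n\sqrt{1+t}$. Integration in $t$, with $\cR\leq3$ outside $\Omega$, proves $(ii)$.
\end{proof}

\section{Limits of derivative selection}\label{sec:limits}

We now ask whether the rate, the displacement of the curves and the model for their law are necessary. The lower bounds use a reference design.
\begin{itemize}
\item[(H5)] $P_*$ is a known centered Gaussian law with eigenfunctions $\phi_j$ and nonincreasing eigenvalues $\lambda_j\asymp j^{-\alpha}$, where $\alpha>1$ and $\sum_j\lambda_j\leq1$. The errors are standard normal and independent of $X$.
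\end{itemize}
Let $\cS_J$ be the span of $\phi_1,\dots,\phi_J$, let $\Pi_J$ be the projection onto it, and put
\[
\eta_n\coloneqq(\log n)^{-(\alpha+1)/2}.
\]
For an integer $q\geq0$, let $\cP_q$ consist of the laws whose density $f$ with respect to $P_*$ satisfies $1/2\leq f\leq3/2$ and $\|D^kf\|_{HS}\leq1$ for $1\leq k\leq q$. Throughout this section (H5) holds, $n$ is large enough, rules may be randomized, and constants may depend on $s$, $q$ and $P_*$. The proofs are in Appendix~\ref{app:A}.

As a benchmark we record the rate of estimation. It is of a known type: see \cite{Liu26} for Lipschitz operators and \cite{AGM26} for Gaussian Sobolev classes.

\begin{lem}\label{lem:estimation}
For fixed $J$, the minimax value of $\E\|\widetilde g-\Pi_Jm'\|_P$ over $m\in\cF_s$, among all estimators $\widetilde g$, is of order $\eta_n^{s-1}$. This holds both for $P=P_*$ and for $P$ ranging over $\cP_0$.
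\end{lem}

{\sc Case 1: Gaussian curves, arbitrary rules}. Both terms of $r_n$ are needed, even if the law of the curves is known.

\begin{thm}\label{thm:optimal}
Let $P=P_*$. For all $J\geq1$ and $2\leq M\leq e^n$, there is a family of at most $M$ candidates satisfying (H4) with $\cS=\cS_J$ such that every selection rule has
\[
\sup_{m\in\cF_s}\E\cR\geq c\min(r_n,\eta_n^{s-1}).
\]
The constant does not depend on $J$ or $M$.
\end{thm}

So $r_n$ is the minimax regret whenever $r_n\leq\eta_n^{s-1}$. In this range, not knowing the mean and the covariance costs at most a constant factor.

\bigskip

{\sc Case 2: Gaussian curves, pilot rules}. A \emph{pilot rule} minimizes $n^{-1}\sum_i\|\widetilde g_i-g(X_i)\|^2$ over $\cG$. The $\widetilde g_i\in H$ may be computed from the sample in any way, but without reference to the candidates. The bootstrap criterion of \cite{FN19} has this form.

\begin{thm}\label{thm:pilot}
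Let $P=P_*$. For every pilot rule there are $m\in\cF_s$ and two candidates, satisfying (H4) with $\cS=\cS_1$, such that $\cR\geq c\,\eta_n^{s-1}$ with probability at least $1/3$.
\end{thm}

For the same two candidates, \eqref{eq:cv} has expected regret $O(n^{-(s-1)/(2s)})$. The theorem concerns the worst case over candidates. It makes no claim about the bootstrap rule on the particular leave-one-out family used in \cite{FN19}.

\bigskip

{\sc Case 3: Non-Gaussian curves}. No finite degree of smoothness of the design can replace (H3). Part $(iii)$ below involves two members of the local linear family: the zero estimator, obtained for $J=0$, and the slope of the global linear fit on $\langle X,\phi_1\rangle$, obtained for $J=1$ and an infinite bandwidth.

\begin{thm}\label{thm:design}\mbox{}
\begin{enumerate}[label=(\roman*)]
\item For every $q\geq0$ and every rule choosing between the constant candidates $\phi_1$ and $-\phi_1$, there are $P\in\cP_q$ and $m\in\cF_s$ such that $\cR\geq c\,\eta_n^{s-1+q}$ with probability at least $1/3$.
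\item For fixed $J$, the minimax expected regret over $\cP_0$, $\cF_s$ and pairs of candidates satisfying (H4) with $\cS=\cS_J$ is of order $\eta_n^{s-1}$. This is the rate of estimating $\Pi_Jm'$ itself.
\item For every rule choosing between the two local linear estimators above, computed from the same sample, there are $P\in\cP_0$ and $m\in\cF_s$ such that, with probability at least $1/3$, both $\cR\geq c\,\eta_n^{s-1}$ and $L(\widehat g)\geq(1+c)\min_{\cG}L$.
\end{enumerate}
\end{thm}

The proof perturbs the design and the regression together, in the manner of \cite{RTLV09}. The density is raised where $m$ increases and lowered where it decreases, or the reverse, on cells too small to contain two observations.

\section{Selection of tuning parameters}

{\sc Bandwidth and dimension}. Take an independent training sample of size $n$. For $1\leq J<k\leq n$, let $g_{k,J}$ be the local linear derivative estimator of \cite{FN19} based on the first $J$ empirical eigenfunctions. Its kernel is positive on $[0,1]$ and zero elsewhere, and its bandwidth at $x$ is the distance to the $k$th nearest training curve. We project its values onto the ball of radius $2$. Let $\cG$ correspond to a deterministic grid of $M\geq 2$ pairs with $k\leq k_n$ and $J\leq J_n$, where $J_n<n$ and $\lambda_{J_n}>0$. Define $r_n$ with $\lambda_{J_n}$ in place of $\lambda$, and select $\widehat g$ as in {\sc Theorem}~\ref{thm:oracle}-$(ii)$.

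\begin{cor}\label{cor:ll}
Under (H1)--(H3), $\E L(\widehat g)\leq\E\min_{\cG}L+Cr_n$. Suppose in addition that the errors are $N(0,\sigma^2)$ with $\sigma\in(0,1]$ fixed, independent of $X$, and that $Mr_n(k_n\log n)^{1/2}\to0$. Then, uniformly over $m\in\cF_s$,
\[
L(\widehat g)\,/\min_{\cG}L\longrightarrow1\quad\text{in probability.}
\]
\end{cor}

This is optimality in the sense of \cite{HM85}, for the derivative, relative to the best estimator built on the training sample. If $\lambda_j\asymp j^{-\alpha}$, the growth condition holds when $M$ and $J_n$ are bounded by powers of $\log n$ and $k_n=n^b$ with $b<1-1/s$.

\bigskip

{\sc Unknown smoothness}. The criterion with $s=2$ involves no unknown quantity and is valid in every $\cF_s$. The faster rates can also be reached without knowing $s$, by Lepski's method \cite{Lep90}.

\begin{cor}\label{cor:adapt}
Fix $\bar s\geq2$ and let $Mn\leq e^n$. There is a rule, not depending on $s$, whose expected regret under (H1)--(H4) with $s\leq\bar s$ is at most $C(\bar s)$ times \eqref{eq:rate} with $Mn$ in place of $M$.
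\end{cor}

\appendixpage
\appendix

\section{Details of proofs}\label{app:A}

Let $\gamma_j$ be the eigenvalues of $\Gamma$. The corresponding eigenvalues of $A_k$ lie in $[0,1)$, so those of $B_k^2$ are at least $h^2/\{r(\gamma_j+h^2)\}$. The squared singular values of $S_k$ are therefore at most
\[
\frac{\gamma_j}{(\gamma_j+n^{-1})^2}\,\frac{r(\gamma_j+h^2)}{h^2}\leq r\Big(\frac1{h^2}+\frac1{\gamma_j+n^{-1}}\Big).
\]
On $\Omega$, for $v\in\cS$, this gives
\begin{equation}\label{eq:S}
\langle v,(\widehat\Sigma+n^{-1})^{-1}v\rangle\leq C\lambda^{-1}\|v\|^2,\qquad\|S_k^*v\|\leq C\kappa\|v\|.
\end{equation}
In particular, given $X^0$ and $Z_k$, the variable $\zeta_k\coloneqq\langle u(\psi(Z_k)),S_kV_k\rangle$ is centered normal with standard deviation at most $C\kappa\|u(\psi(Z_k))\|$.

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:bias}]
Given $X^0$, $Z$ and $OW_1$, the error $\varepsilon_1$ is centered. Thus $\E^0\langle u(X_{1k}),G_{1k}\rangle=\E^0\{m(\psi(Z))\zeta_k\}$. Put $x(z)=\widehat\mu+Tz$ and $F(z)=m'_{x(z)}$. Since $\|Z\|$ is independent of $Z/\|Z\|$,
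\begin{equation}\label{eq:radial}
\E^0\|\psi(Z)-x(Z)\|^2=\frac{\tr\widehat\Sigma}{N}\,\E\Big(\frac N{\sqrt n}-\|Z\|\Big)^2\leq\frac Cn .
\end{equation}
The operator $m$ is $1$-Lipschitz. By the Cauchy--Schwarz inequality, replacing $m(\psi(Z))$ by $m(x(Z))$ therefore costs at most $C\kappa n^{-1/2}\|u\|_{P^0}$.

Next write $Z=A_kZ_k+B_kV_k$ and integrate by parts in $V_k$. As $S_kB_kT^*=\widehat\Sigma(\widehat\Sigma+n^{-1})^{-1}\eqqcolon\Pi$, we get
\[
\E^0\{m(x(Z))\zeta_k\}=\E^0\langle\Pi u(\psi(Z_k)),Q_kF(Z_k)\rangle=\E^0\langle\Pi u(\psi(Z)),Q_kF(Z)\rangle ,
\]
where $Q_kF(z)\coloneqq\E^0F(A_kz+B_kV_k)$. For $v\in\cS$, \eqref{eq:S} gives
\[
\|v-\Pi v\|^2=n^{-2}\|(\widehat\Sigma+n^{-1})^{-1}v\|^2\leq n^{-1}\langle v,(\widehat\Sigma+n^{-1})^{-1}v\rangle\leq C\kappa^2\|v\|^2/n .
\]
Since $\|Q_kF\|\leq1$, removing $\Pi$ again costs at most $C\kappa n^{-1/2}\|u\|_{P^0}$.

By {\sc Lemma}~\ref{lem:extra}, replacing $\sum_kc_kQ_kF$ by $F$ costs at most $\sqrt2\,h^{s-1}\|u\|_{P^0}$. Finally $m'$ is $1$-Lipschitz, so by \eqref{eq:radial}, replacing $F(Z)$ by $m'_{\psi(Z)}$ costs at most $Cn^{-1/2}\|u\|_{P^0}$. What remains is $\int\langle u,m'\rangle\,dP^0$.
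\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:dev}]
We have $\Delta=n^{-1}\sum_i\xi_i$, with
\[
\xi_1=\sum_kc_k\left\{\|g(X_{1k})\|^2-\|\bar g(X_{1k})\|^2-2Y_1\zeta_k\right\}.
\]
The difference of squared norms is at most $4\|u(X_{1k})\|$ in absolute value. By (H1) and (H2), the $p$th absolute moment of $Y_1$ given $X^0$, $Z$ and $OW_1$ is at most $(C\sqrt p)^p$. Together with the conditional normality of $\zeta_k$ and $\|u\|\leq4$, this shows that $\E^0|\xi_1|^p\leq p!\,(C\kappa)^p\|u\|_{P^0}^2$ for $p\geq2$.

Put $\xi_i^\circ=\xi_i-\E^0\xi_i$. Using (a), integrate first over the $U_i$. Then apply {\sc Lemma}~\ref{lem:bl}, which is allowed because $\sum_iu_i\otimes u_i=(n/N)I$ on $\cE$, and then Jensen's inequality. This gives
\[
\E^0\exp\Big(t\sum_i\xi_i^\circ\Big)\leq\left\{\E^0\exp(4t\xi_1^\circ)\right\}^{n/4}\leq\exp\left(Cnt^2\kappa^2\|u\|_{P^0}^2\right),\qquad|t|\leq c/\kappa .
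\]
Chernoff's bound completes the proof.
\end{proof}

{\sc A family of regression operators}. All the lower bounds use one construction. Write $x_j=\langle x,\phi_j\rangle$, and let $\partial_j$ be the derivative along $\phi_j$. Take the functions $b_k$ of {\sc Lemma}~\ref{lem:cells}. We call $\{b_k>0\}$ a \emph{cell} and $\{b_k=1\}$ its \emph{core}. For $0<\tau\leq\eta_n$ and phases $\theta_k\in\R/2\pi\mathbb Z$, set
\begin{equation}\label{eq:family}
m_\theta(x)=a\tau^s\sum_kb_k(x)\sin(x_J/\tau+\theta_k),\qquad g_\theta=(\partial_Jm_\theta)\,\phi_J .
\end{equation}
The supports are disjoint, so Leibniz's rule gives $\|D^im_\theta\|_{HS}\leq Ca\tau^{s-i}$ for $i\leq s$. Fix $a>0$ so small that $2m_\theta\in\cF_s$. As the $b_k$ do not depend on $x_J$,
\[
\partial_Jm_\theta(x)=a\tau^{s-1}\sum_kb_k(x)\cos(x_J/\tau+\theta_k).
\]
Except in the proof of {\sc Theorem}~\ref{thm:optimal}, we take $J=1$ and $\tau=\eta_n$ in \eqref{eq:family}, and draw the phases independently and uniformly. Under any law in $\cP_0$, the probability that two sample curves share a cell is at most $1/n$.

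\begin{proof}[Proof of {\sc Theorem}~\ref{thm:optimal}]
Let $\rho=\log M/n$, and define $\tau$ by
\[
\tau^{s-1}=\min\left[\max\{\rho^{(s-1)/(2s)},(\rho/\lambda_J)^{1/2}\},\ \eta_n^{s-1}\right].
\]
Then $\tau^{2s}\min(1,\lambda_J/\tau^2)\leq\rho$. Put $K_0=\lfloor\log_2M\rfloor\leq2n$. The cores have total mass at least $1/50$ and individual masses at most $n^{-3}$. We can thus form $2K_0$ disjoint groups of cells, each with core mass at least $1/(200K_0)$. At least $K_0$ of the groups have cell mass at most $1/K_0$. Keep $K_0$ such groups and delete all other cells from \eqref{eq:family}. Let $\theta$ be constant on each group, with value $0$ or $\pi$. The candidates are the $2^{K_0}$ maps $g_\theta$.

If $\theta$ and $\theta'$ differ on one group, the Kullback--Leibler divergence between the laws of the sample is at most
\[
2na^2\tau^{2s}K_0^{-1}\min(1,\lambda_J/\tau^2)\leq2a^2\log M/K_0\leq4a^2 .
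\]
By Assouad's lemma \cite[Theorem~2.12]{Tsy09}, for every rule there is a $\theta$ under which the expected fraction of wrongly chosen groups is at least $c$.

Under $m_\theta$, suppose that $\theta'$ is wrong on a fraction $\pi_0$ of the groups. Since $\int\cos^2(x_J/\tau)\,dP_*\geq1/2$,
\[
L(g_{\theta'})^2-L(g_\theta)^2=\|g_{\theta'}-g_\theta\|_P^2\geq c\,\tau^{2s-2}\pi_0 .
\]
All the errors $L$ are at most $C\tau^{s-1}$, so the regret is at least $c\,\tau^{s-1}\pi_0$. Finally, $\lambda\geq\lambda_J$ gives $\tau^{s-1}\geq\min(r_n,\eta_n^{s-1})/2$.
\end{proof}

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:pilot}]
Take $m=m_\theta$ and the candidates $0$ and $g_\theta$. Then $L(0)^2-L(g_\theta)^2=\|g_\theta\|_P^2\geq c\tau^{2s-2}$, so choosing $0$ incurs a regret of at least $c\tau^{s-1}$.

With probability tending to one, some sample curve lies in a cell and no two share a cell. Condition on such curves. For the cell $k$ containing $X_i$, replace $\theta_k$ by $\pi-2\langle X_i,\phi_1\rangle/\tau-\theta_k$. Doing this for all occupied cells preserves the law of $\theta$ and every value $m_\theta(X_i)$, and it changes the sign of every $g_\theta(X_i)$. Hence $\sum_i\langle\widetilde g_i,g_\theta(X_i)\rangle$ has a symmetric law. The rule can choose $g_\theta$ only if this sum is at least $\sum_i\|g_\theta(X_i)\|^2/2$, which is almost surely positive. So it chooses $0$ with probability at least $1/2-o(1)$ on average over $\theta$, and therefore for some $\theta$.
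\end{proof}

\begin{proof}[Proof of {\sc Lemma}~\ref{lem:estimation}]
{\em Lower bound}. Let $P=P_*$. Truncating an estimator of $\partial_1m_\theta$ at $\pm a\tau^{s-1}$ reduces its error. The unoccupied cells have core mass at least $1/50-n^{-2}$, and their phases remain uniform given the data. The mean squared error is thus at least $c\tau^{2s-2}$. The error never exceeds $2a\tau^{s-1}$, so its mean is at least $c\tau^{s-1}$.

{\em Upper bound}. Let $m_\nu$ be the Hermite coefficients of $m$ under $P_*$, and use the notation of \eqref{eq:hermite} with $\gamma_j=\lambda_j$. Put $\sigma(\nu)=\sum_{i\geq s}w_i$. Removing fewer than $s$ of the $w_i$ leaves a sum of at least $\sigma(\nu)$, so $\Theta_s(\nu)\geq\sigma(\nu)^s$. Let $\Lambda=(c_0\log n)^{\alpha+1}$ and
\[
\mathcal I=\{\nu:\ \sigma(\nu)\leq\Lambda\text{ and all }w_i\leq\Lambda^s\}.
\]
For $\nu\in\mathcal I$, the indices carrying the $s-1$ largest $w_i$ can be chosen in a number of ways polynomial in $\Lambda$. With $t=\Lambda^{-\alpha/(\alpha+1)}$, the number of choices for the rest is at most
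\[
e^{t\Lambda}\prod_j(1-e^{-t/\lambda_j})^{-1}\leq\exp(t\Lambda+Ct^{-1/\alpha})\leq n^{Cc_0}.
\]
So $|\mathcal I|\leq\sqrt n$ for small $c_0$. Outside $\mathcal I$ we have $\sigma+\Lambda\leq2\Lambda^{1-s}(\Theta_s+\Theta_1)$, and \eqref{eq:hermite} gives
\begin{equation}\label{eq:tail}
\sum_{\nu\notin\mathcal I}m_\nu^2\,\{\sigma(\nu)+\Lambda\}\leq4\Lambda^{1-s}.
\end{equation}

Let $\widetilde m$ be the least squares fit on the Hermite polynomials indexed by $\mathcal I$, truncated at $\pm\sqrt2$. Since $\E(Y^2|X)\leq2$, its mean squared error exceeds the best approximation error in $L^2(P)$ by at most $16|\mathcal I|/n$, whatever the design \cite[Theorem~1]{MVZ21}. For $P\in\cP_0$ the norms of $L^2(P)$ and $L^2(P_*)$ are equivalent, so $\E\|\widetilde m-m\|_{P_*}^2\leq C\Lambda^{-s}$ by \eqref{eq:tail}. Let $\widehat m$ be the $L^2(P_*)$ projection of $\widetilde m$ on the same polynomials. For large $n$ we have $\sum_{j\leq J}\nu_j/\lambda_j\leq\sigma(\nu)+s/\lambda_J\leq\sigma(\nu)+\Lambda$. Hence
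\[
\E\|\Pi_J(\widehat m'-m')\|_{P_*}^2\leq2\Lambda\E\|\widetilde m-m\|_{P_*}^2+4\Lambda^{1-s}\leq C\eta_n^{2s-2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of {\sc Theorem}~\ref{thm:design}]
Let $P_\theta$ have a density with respect to $P_*$ proportional to
\[
1+a\tau^q\sum_kb_k(x)\cos(x_1/\tau+\theta_k).
\]
Under $P_*$, the score $x_1$ is normal and independent of the $b_k$, and $\tau^{-2}=(\log n)^{\alpha+1}$. So every integral below that contains an oscillation in $x_1$ of frequency at least $1/\tau-1$ is $O(n^{-10})$, uniformly in $\theta$. In particular, the normalizing constant is $1+O(n^{-10})$, and $P_\theta\in\cP_q$ if $a$ is small enough. Also
\[
\int\partial_1m_\theta\,dP_\theta=v+O(n^{-10}),\qquad v\coloneqq\frac{a^2\tau^{s-1+q}}2\sum_k\int b_k^2\,dP_*\asymp\eta_n^{s-1+q}.
\]

Fix $m_0$ with $2m_0\in\cF_s$, and compare the two mixtures over $\theta$ of the models $(P_\theta,m_0\pm m_\theta)$. Ignore the normalizing constant, which changes the likelihood by a factor $1+O(n^{-9})$. When no two curves share a cell, the mixed likelihood factorizes. An observation $(x,y)$ in cell $k$ contributes
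\[
\frac1{2\pi}\int_{-\pi}^{\pi}\{1+a\tau^qb_k(x)\cos t\}\ \varphi\{y-m_0(x)\mp a\tau^sb_k(x)\sin t\}\,dt,
\]
where $\varphi$ is the standard normal density. The substitution $t\mapsto-t$ shows that this does not depend on the sign. The two mixtures are thus $O(1/n)$ apart in total variation. Any guess of the sign is wrong with probability at least $1/2-O(1/n)$ for some sign and some $\theta$.

$(i)$ Take $m_0=0$. Then $L(-\phi_1)^2-L(\phi_1)^2=\pm4v+O(n^{-10})$, and both errors are at most $2$. A wrong choice costs at least $v/2$.

$(ii)$ The lower bound is $(i)$ with $q=0$. For the upper bound, compute the estimator $\widetilde g$ of {\sc Lemma}~\ref{lem:estimation} on one half of the sample, and project its values onto the unit ball. Choose the candidate nearest to it in the empirical norm of the other half. For a bounded map, the empirical norm and $\|\cdot\|_P$ differ by $O(n^{-1/2})$ in mean. So the expected regret for the loss $\|g-\Pi_Jm'\|_P$ is at most $2\E\|\widetilde g-\Pi_Jm'\|_P+Cn^{-1/2}$. The regret for $L$ is no larger, because $L(g)^2$ exceeds the square of this loss by a constant.

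$(iii)$ Take $q=0$ and $m_0(x)=ve^{\lambda_1/2}\sin x_1$. Up to $O(n^{-10})$, the population slope of $Y$ on $x_1$ is $v$ under both signs, while $\int\partial_1m\,dP_\theta=v\pm v$. The fitted slope is $\widehat v=v+O_P(n^{-1/2})$, uniformly in $\theta$. Therefore
\[
L(0)^2-L(\widehat v\phi_1)^2=2\widehat v\int\partial_1m\,dP_\theta-\widehat v^2=(1\pm2)v^2+o_P(v^2).
\]
With probability tending to one, both errors are at most $Cv$. The sign determines the better estimator, and a wrong choice gives both inequalities.
\end{proof}

\begin{proof}[Proof of {\sc Corollary}~\ref{cor:ll}]
Let $\cS$ be spanned by the first $J_n$ empirical eigenfunctions $\widehat\phi_j$ of the training sample, with eigenvalues $\widehat\lambda_j$. By {\sc Lemma}~\ref{lem:cov}, $\lambda\geq c(\widehat\lambda_{J_n}+1/n)\geq c'\lambda_{J_n}$ outside an event of probability $Ce^{-cn}$. The first claim follows from {\sc Theorem}~\ref{thm:oracle}, applied conditionally on the training sample.

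For the second claim it suffices to show that $\min_{\cG}L/r_n\to\infty$ in probability. Here $(X_i,Y_i)$ denotes the training sample. The matrix of the first $J$ centered empirical scores has rank $J$, and its law is invariant under rotations of $\cE$. So any $J+1$ of its rows are almost surely affinely independent, and the local fits are well defined.

Before projection, $\langle g_{k,J}(x),\widehat\phi_1\rangle=\sum_i\omega_i(x)Y_i$. The weights depend only on the curves, and for $P$-almost all $x$ at most $k_n$ of them are nonzero. They satisfy $\sum_i\omega_i(x)\langle X_i-\mu,\widehat\phi_1\rangle=1$. With probability tending to one $\max_i\|X_i-\mu\|^2\leq C\log n$, and then $\sum_i\omega_i(x)^2\geq c/(k_n\log n)$.

Condition on such curves and let $y<1/2$. If $\|g_{k,J}(x)-m'_x\|\leq2y$, the projection is inactive at $x$. By normality of the errors, this event has probability at most $Cy(k_n\log n)^{1/2}$. If $L(g_{k,J})\leq y$, the event occurs for a set of $x$ of measure at least $3/4$. Markov's inequality and a union bound show that $\min_{\cG}L\leq y$ has probability at most $CMy(k_n\log n)^{1/2}+o(1)$. Take for $y$ any fixed multiple of $r_n$.
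\end{proof}

\begin{proof}[Proof of {\sc Corollary}~\ref{cor:adapt}]
Let $\rho=\log(Mn)/n$, and define $\widehat\lambda$ like $\lambda$, with $\widehat\Sigma$ in place of $\Sigma$. For $2\leq j\leq\bar s$, let $\Delta_j(g,\bar g)$ be the difference of the criteria \eqref{eq:cv} built with smoothness $j$ and $h=\rho^{1/(2j)}$. With $\|\cdot\|_n$ the empirical norm, put
\[
\delta_j=\rho^{(j-1)/(2j)}+(\rho/\widehat\lambda)^{1/2},\qquad t_j(g,\bar g)=C_*\delta_j(\|g-\bar g\|_n+\delta_j).
\]
Let $\widehat s$ be the largest $j$ such that $|\Delta_j-\Delta_i|\leq2t_i$ for all $i<j$ and all pairs. Minimize the criterion of order $\widehat s$.

By {\sc Lemma}~\ref{lem:cov} and Bernstein's inequality, with probability $1-O(1/n)$ we have $\widehat\lambda\asymp\lambda$ and, for all pairs, $\|g-\bar g\|_n+\sqrt\rho\asymp\|g-\bar g\|_P+\sqrt\rho$. Apply {\sc Theorem}~\ref{thm:oracle}-$(i)$ with $t=\log n$. If $C_*=C_*(\bar s)$ is large, then with probability $1-O(1/n)$ each $\Delta_j$ with $j\leq s$ is within $t_j$ of $L(g)^2-L(\bar g)^2$. Since $t_j$ is nonincreasing in $j$, we have $\widehat s\geq s$, and $\Delta_{\widehat s}$ is within $3t_s$ of that target. We conclude as in {\sc Theorem}~\ref{thm:oracle}-$(ii)$.
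\end{proof}

\section{Technical results}\label{app:B}

\begin{lem}\label{lem:cov}
Under (H3), with probability at least $1-Ce^{-cn}$,
\[
\tr\widehat\Sigma\leq4\qquad\text{and}\qquad c(\Sigma+n^{-1})\preceq\widehat\Sigma+n^{-1}\preceq C(\Sigma+n^{-1}).
\]
\end{lem}

\begin{proof}
$\widehat\Sigma$ is distributed as the empirical second moment of $N$ centered Gaussian vectors with covariance $\Sigma$. The first bound follows from Gaussian concentration of $(\tr\widehat\Sigma)^{1/2}$. For the second we use \cite[Corollary~2]{KL17}. If a Gaussian covariance has norm at most $1$ and trace at most $b$, and $t\geq1$, then with probability $1-e^{-t}$ its empirical version is within $C[\{(b+t)/N\}^{1/2}+(b+t)/N]$ of it in operator norm. Apply this after the transformation $(\Sigma+C_1/n)^{-1/2}$, with $b=t=n/C_1$. For large $C_1$ we get $\pm(\widehat\Sigma-\Sigma)\preceq(\Sigma+C_1/n)/2$, which implies the claim.
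\end{proof}

The next inequality is a special case of the results of \cite{BCLM11}. We recall its short proof.

\begin{lem}\label{lem:bl}
Let $u_1,\dots,u_n$ be unit vectors in a Euclidean space of dimension at least $2$, with $\sum_iu_i\otimes u_i\preceq2I$. Let $O$ be a uniform rotation. For measurable $f_i\geq0$,
\[
\E\prod_if_i(Ou_i)^{1/4}\leq\prod_i\{\E f_i(Ou_i)\}^{1/4}.
\]
\end{lem}

\begin{proof}
By approximation, assume the $f_i$ smooth and positive. Run the heat flow of the rotation group from $O\mapsto f_i(Ou_i)$, and let $F_i$ be the logarithm of the solution. It remains a function of $Ou_i$. So its gradient, viewed as an antisymmetric matrix, is orthogonal to $\{B:Bu_i=0\}$. The projection of an antisymmetric $B$ onto this orthogonal complement has squared norm $2\|Bu_i\|^2$, and these numbers sum to at most $4\|B\|_{HS}^2$. By duality, $\|\sum_i\nabla F_i\|^2\leq4\sum_i\|\nabla F_i\|^2$. Integration by parts gives
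\[
\frac d{dt}\E e^{\sum_iF_i/4}=\E\Big[e^{\sum_iF_i/4}\Big\{\frac14\sum_i\|\nabla F_i\|^2-\frac1{16}\Big\|\sum_i\nabla F_i\Big\|^2\Big\}\Big]\geq0 .
\]
Compare $t=0$ with $t\to\infty$.
\end{proof}

Let $x(z)=x_0+\sum_j\sqrt{\gamma_j}\,z_je_j$, where the $e_j$ are orthonormal and the $\gamma_j$ are positive and summable. For a multi-index $\nu$, list the numbers $1/\gamma_j$, each repeated $\nu_j$ times, as $w_1\geq w_2\geq\cdots$. Let $\Theta_k(\nu)$ be the sum of $w_{i_1}\cdots w_{i_k}$ over ordered $k$-tuples of distinct positions. Let $f$ be $m$ or $m'$, and let $f_\nu$ be the coefficients of $f\circ x$ in the orthonormal Hermite basis. Differentiation in $z_j$ lowers $\nu_j$ by one and multiplies by $\sqrt{\nu_j}$. Parseval's identity thus gives, for the orders $k$ allowed by (H1),
\begin{equation}\label{eq:hermite}
\sum_\nu\|f_\nu\|^2\,\Theta_k(\nu)=\sum_{j_1,\dots,j_k}\E\left\|D^kf(x(Z))[e_{j_1},\dots,e_{j_k}]\right\|^2\leq1 .
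\end{equation}

\begin{lem}\label{lem:extra}
In the notation of the proof of {\sc Lemma}~\ref{lem:bias}, $\E^0\|F(Z)-\sum_kc_kQ_kF(Z)\|^2\leq2h^{2r}$.
\end{lem}

\begin{proof}
Use coordinates that diagonalize $\Gamma$. Then $F$ depends only on those with $\gamma_j>0$. Put $\beta_j=h^2/(\gamma_j+h^2)$ and $p_\nu(t)=\prod_j(1-t\beta_j)^{\nu_j}$. By Mehler's formula, $Q_k$ multiplies the Hermite coefficient of index $\nu$ by $p_\nu(k/r)$. So $I-\sum_kc_kQ_k$ multiplies it by the $r$th difference
\[
d_\nu=\sum_{k=0}^r(-1)^k\binom rkp_\nu(k/r).
\]
On $[0,1]$ all factors of $p_\nu$ lie in $[0,1]$, and $\beta_j\leq h^2/\gamma_j$. Hence $|d_\nu|\leq2^r$, and also
\[
|d_\nu|\leq r^{-r}\sup_{[0,1]}|p_\nu^{(r)}|\leq r^{-r}h^{2r}\Theta_r(\nu).
\]
Multiplying the two bounds gives $d_\nu^2\leq2h^{2r}\Theta_r(\nu)$. Apply \eqref{eq:hermite} with $f=m'$ and $k=r$.
\end{proof}

The last lemma provides many small cells with smooth indicators that together cover a fixed share of the Gaussian mass. It uses the freezing effect of the random energy model \cite{Der81}. Disjoint Lipschitz bumps play a similar role in \cite{Liu26}.

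\begin{lem}\label{lem:cells}
Assume (H5). For $n$ large and every $J$, there are finitely many smooth functions $b_k\colon H\to[0,1]$ with disjoint supports, depending on finitely many scores other than $x_J$, such that
\[
P_*(b_k>0)\leq n^{-3},\qquad\sum_kP_*(b_k=1)\geq\frac1{50},\qquad\|D^ib_k\|_{HS}\leq C_i\,\eta_n^{-i}\quad(i\geq1).
\]
The constants and the threshold on $n$ do not depend on $J$.
\end{lem}

\begin{proof}
Let $d=\lceil54\log n\rceil$ and $K=\lceil e^d\rceil$. Let $z\in\R^d$ collect the first $d$ standardized scores $x_j/\sqrt{\lambda_j}$ with $j\neq J$. Fix a smooth $\chi\colon[0,1]\to[0,1]$ equal to $0$ on $[0,0.6]$ and to $1$ on $[0.7,1]$. For $v_1,\dots,v_K\in\R^d$ set
\[
\pi_k(z)=\frac{e^{4\langle v_k,z\rangle}}{e^{4d}+\sum_le^{4\langle v_l,z\rangle}},\qquad b_k=\chi(\pi_k).
\]
The supports are disjoint because $\sum_k\pi_k\leq1$.

Suppose that $\|v_k\|\leq3\sqrt d$ for all $k$. If $b_k>0$ then $\langle v_k,z\rangle>d$, which has probability at most $e^{-d/18}\leq n^{-3}$. Moreover $\nabla\pi_k=\pi_k(v_k-\sum_l\pi_lv_l)$. By induction, the $i$th derivative of $\pi_k$ is a linear combination of tensors $v_{l_1}\otimes\dots\otimes v_{l_i}$ whose coefficients have absolute sum at most $C_i$. Its Hilbert--Schmidt norm is thus at most $C_id^{i/2}$, and the chain rule gives the same bound for $b_k$. Passing from $z$ to $x$ multiplies it by at most $\lambda_{d+1}^{-i/2}$, which yields $C_i\eta_n^{-i}$.

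Now draw the $v_k$ as independent standard normal vectors. The bound on their norms fails with probability at most $Ke^{-2d}\to0$. Fix $z$ with $\|z\|\geq0.9\sqrt d$, a condition whose probability tends to one. The variables $N_k=\langle v_k,z\rangle/\|z\|$ are iid standard normal. Let $y$ be their upper $1/K$ quantile. Then $y\sim\sqrt{2d}$, so $4\|z\|\geq2y$ and $\|z\|y\geq d$ for large $n$. Mills' ratio gives
\[
K\Pr(N_1>y+2/y)\to e^{-2},\qquad K\E\{e^{2y(N_1-y)};\,N_1\leq y\}\leq K\varphi(y)/y\to1 .
\]
Consider the event that $N_k>y+2/y$, that $N_l\leq y$ for all $l\neq k$, and that $\sum_{l\neq k}e^{2y(N_l-y)}\leq6$. On it, $\pi_k\geq e^4/(e^4+7)>0.7$. These $K$ events are disjoint. By independence and Markov's inequality, their total probability is at least $e^{-2}(e^{-1}-1/6)-o(1)$, which exceeds $0.027$ for large $n$. By Fubini's theorem, some choice of the $v_k$ satisfies the norm bound and has $\sum_kP_*(b_k=1)\geq1/50$.
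\end{proof}

\end{document}
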